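# Learning Linearized Models of Continuous-Time Nonlinear Systems from Resets: Optimal Sample Complexity without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearization of a noisy discrete-time system can be learned to accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ one-step experiments started near the equilibrium. In a continuous-time plant, noise carries the state away before the first measurement is taken, and the same method is inconsistent. We determine the optimal sample complexity for such plants over all adaptive experiments. For twice differentiable dynamics, a fixed sampling period and a generic non-aliasing condition, it is of order $\varepsilon^{-8}$ in every state dimension $n\ge2$. One-step experiments from an arbitrarily small neighborhood of the equilibrium attain it. Reset errors of size $\tau$ multiply it by $(1+\tau/\varepsilon)^n$. For bounded dynamics, unconstrained resets and periods $T\le c/n^2$, we obtain the law $\varepsilon^{-4}/T+T\varepsilon^{-8}$ up to a factor polynomial in the dimensions. Hence the best period gives $\varepsilon^{-6}$. We prove the corresponding results for every integer order of smoothness $s\ge2$.

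## 1 Introduction

Many controllers are designed from the linearization of a plant at an operating point. When the plant is unknown, that linearization must be estimated from experiments, and one would like to know how many are needed.

Finite sample guarantees are available for linear systems in discrete time [3] and continuous time [4], and for nonlinear systems with a known parametrization [5]. Without a parametrization, sampled data make the problem much harder. For passively observed diffusions, [6] finds the minimax rates in one dimension. In higher dimensions, [7] treats a reversible model and obtains logarithmic rates, or dimension-dependent algebraic rates under spectral conditions. For noiseless systems, [8] gives a Nyquist-type bound on the sampling period. The papers [6–8] do not study the statistical benefit of choosing initial states.

The closest work is that of Xin, She, Dou, Chiu and Sundaram [1], which extends [2]. They reset a discrete-time system near the origin, run it for one step, and obtain error $O(N^{-1/4})$ from $N$ experiments. The exponent does not depend on the dimension because, in their model, noise enters only after the nonlinearity has been evaluated. This holds for the Euler discretization of a pendulum that they simulate. It fails for the pendulum itself, whose state wanders a distance of order $\sqrt T$ during a period $T$, however accurately it is reset. Each measurement then depends on the unknown vector field throughout an $n$-dimensional region. It is therefore unclear whether resets still remove the curse of dimensionality.

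We show that they do, and we find the exact price. Our contributions are the following, stated here for twice differentiable dynamics.

- For a fixed period and a feasible region around the origin, we prove matching upper and lower bounds of order $\varepsilon^{-8}(1+\tau/\varepsilon)^n$, where $\tau$ is the size of the reset error. For a feasible region separated from the origin, the order is $\varepsilon^{-8-n}$. The plant may be unstable. Under a generic condition on its linearization, only a discrete set of periods is excluded.
- For short periods and unconstrained resets, we give an algorithm whose cost is polynomial in the dimensions and optimal jointly in $\varepsilon$ and $T$. This identifies where the rate of [1] is valid, and which experiment duration is best.

Several tools come from elsewhere. The identity behind our first algorithm is due to Hansen and Scheinkman [9]. We solve it by the von Neumann–Ulam method [10], run on the plant itself, after a pilot step in the spirit of [11]. The second algorithm evaluates an inverse Born series [12] with a branching process, as is done for forward PDE problems in [13]. Our proof of time analyticity follows [14].

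Section 2 fixes notation and Section 3 describes the problem and algorithms. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Notation

We write $\|\cdot\|$ for Euclidean and Hilbert norms and the induced norms of multilinear maps, and $\|\cdot\|_\infty$ for their supremum. A prime denotes transposition, $e_i$ is a coordinate vector, and $\mathcal B(x,r)$ is a closed Euclidean ball. The letter $\xi$ denotes a fresh standard Gaussian vector in $\mathbb R^n$. The heat semigroup is $H_t\phi(x)=\mathbb E\,\phi(x+\sqrt t\,\xi)$. The Hölder–Zygmund space of order $r$ is $C_*^r$. Positive constants $c,C$ may change from line to line.

## 3 Problem Formulation and System Identification Algorithms

Consider
$$dx_t=f(x_t,u_t)\,dt+dw_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^p,\quad n\ge2,\tag{1}$$
where $w$ is a standard Brownian motion. A known, constant, nonsingular noise covariance reduces to this case by a linear change of coordinates. The goal is to learn $\Theta=[A\ \ B]=Df(0)$.

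**Assumption 1.** For a given integer $s\ge2$ and $\beta\ge1$, the map $f$ is $C^s$, $f(0)=0$, and $\|D^jf\|_\infty\le\beta$ for $1\le j\le s$.

Let $\mathcal F$ be this class, and let $\mathcal F_{\rm b}$ be the subclass with $\|f\|_\infty\le\beta$.

We are given a nonempty feasible region $S\subseteq\mathbb R^n$, a reset error $\tau\in[0,1]$ and a period $T>0$. In one *step*, the learner either keeps the current state or requests a point $m\in S$, which puts the state at $m+\tau\xi$. It measures the state $x$, holds an input $u$ for time $T$, and measures the resulting state $x^+$. The first step begins with a reset. All choices may be randomized and may depend on all earlier data.

For a class $\mathcal G$, let $N^*(\varepsilon,\mathcal G)$ be the least number of steps with which some strategy achieves
$$\mathbb P(\|\hat\Theta-\Theta\|\le\varepsilon)\ge3/4\quad\text{for all }f\in\mathcal G .$$
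The usual median argument gives confidence $1-\delta$ at an extra factor $O(\log(1/\delta))$.

Both algorithms have a radius parameter $h\in(0,1]$ and estimate single values of $f$. They then set
$$\hat\Theta e_i=\frac1h\sum_{j=1}^{s-1}\frac{(-1)^{j-1}}{j}\binom{s-1}{j}\hat f(jhe_i),\qquad 1\le i\le n+p.\tag{2}$$
This formula is exact for polynomials of degree below $s$ that vanish at the origin. Errors $O(h^s)$ in $\hat f$ therefore give an error $O(h^{s-1})$ in each column.

### 3.1 A fixed period and a constrained feasible region

Fix a closed ball $K$ centered at the origin. We consider two cases and define an effective reset error $\rho$ for each.

**Assumption 2.** Either (a) $K\subset\operatorname{int}S$ and $\rho=\tau$, or (b) $0\notin\overline S$ and $\rho=1$.

Fix $u$ and put $b=f(\cdot,u)$. Let $L=\frac12\Delta+b\cdot\nabla$ have semigroup $P_t$ and transition density $q_t(x,y)$, and write $P=P_T$.

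Choose a smooth $\chi\ge0$ that is positive exactly on $\operatorname{int}K$. Let $\Psi(y)\in L^2(K)$ be the function $\zeta\mapsto\chi(y)e^{y'\zeta}$. By uniqueness of Laplace transforms, a continuous $\phi$ with $\int\phi\Psi=0$ vanishes on $K$.

The identity $LP\Psi=PL\Psi$ is a linear equation for $b$ on $K$:
$$\mathcal Kb=Y,\qquad \mathcal Kg=Vg-P[D\Psi\,g],\quad V=DP\Psi,\quad Y=\tfrac12(P\Delta\Psi-\Delta P\Psi).\tag{3}$$
Define the *margin* and the associated class by
$$\gamma_T(b)=\inf_{g\ne0}\frac{\|\mathcal Kg\|_{L^2}}{\|g\|_{L^2}},\qquad \mathcal F_\gamma=\{f\in\mathcal F:\gamma_T(f(\cdot,0))\ge\gamma\},$$
with both norms taken over $K$.

Fix nodes $a_1,\dots,a_d\in\mathcal B(0,1/2)$ that are unisolvent for polynomials of degree at most $s+2$. Choose $r_0\in(0,1/2)$ so that they remain unisolvent when each is moved by at most $r_0$.

**Algorithm 1 (Data acquisition: a probe at $x\in K$).**

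1. For each $i$, obtain a state $x_i\in\mathcal B(x+ha_i,r_0h)$. In case (a), request $x+ha_i$ until the reset lands in this ball. In case (b), request a fixed $m\in S$ and run one step with zero input, until that step ends in the ball.
2. From each $x_i$, as soon as it is obtained, run one step with input $u$ and record $x_i^+$.
3. For a function $F$, let $Q_F$ be the polynomial with $Q_F(x_i)=F(x_i^+)$. Estimate $PF(x)$, $DPF(x)$ and $\Delta PF(x)$ by $Q_F(x)$, $DQ_F(x)$ and $\Delta Q_F(x)$.

Solving (3) on a grid of mesh $h$ would cost an extra factor $h^{-n}$. We instead represent functions on $K$ by *samplers*. A sampler is a procedure that, given $x$, runs fresh experiments and returns a random estimate of the value at $x$. Samplers are built by four rules.

- **R1.** For $V$ or $Y$, average the estimates from $\lceil h^{-4}\rceil$ probes. A known function is its own sampler.
- **R2.** For a sum or product, combine independent calls.
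- **R3.** For $\int_Kk(x,y)F(y)\,dy$ with $k$ known, return $|K|\,k(x,y)\hat F(y)$ with $y$ uniform on $K$.
- **R4.** For $P[1_KF]$, run one probe and use the values $1_K(x_i^+)\hat F(x_i^+)$.

Under R4, the endpoints of one group of experiments determine where the next group is initialized.

**Algorithm 2 (Estimation of $f(x,u)$ for a fixed period).** Put $\eta=h^{1/(5n+2)}$ and $\nu=s(5n+2)$.

1. Partition $K$ into cells $I$ of diameter at most $\eta$ and volume at least $c\eta^n$, and pick $x_I\in I$. Estimate $V(x_I)$ and all $P1_{I'}(x_I)/|I'|$ by averaging $\lceil h^{-2s}\eta^n\rceil$ calls or probes at $x_I$.
2. Form $\hat{\mathcal K}$ from (3), using these cellwise constant estimates for $V$ and $q_T$, and $D\Psi(x_{I'})$ for $D\Psi$ on $I'$. Put $\mathcal R=(\hat{\mathcal K}^*\hat{\mathcal K})^{-1}\hat{\mathcal K}^*$. Output $0$ if the inverse does not exist.
3. Use R1–R4 to build a sampler for $g_\nu$, where $g_0=0$ and $g_{j+1}=g_j+\mathcal R(Y-\mathcal Kg_j)$.
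4. Output the average of $\lceil h^{-2s}\rceil$ calls of this sampler at $x$.

### 3.2 Short periods in high dimension

Now let $f\in\mathcal F_{\rm b}$, $S=\mathbb R^n$ and $\tau=0$. Divide time by $T$ and the state by $\sqrt T$. The period becomes $1$ and the drift becomes $b(x)=\sqrt T f(\sqrt T x,u)$. Put
$$\mu(x)=\mathbb E[x^+-x\mid x],\qquad Z_t=\sqrt t\,(DP_tb)\,b,$$
$$\mathcal E=H_1+\int_1^\infty(\lceil t\rceil-t)\,\partial_t^2H_t\,dt,\qquad \mathcal T_r=H_{1-r}-I-\mathcal E\int_0^{1-r}H_t\,dt .$$
Section 7.5 shows that, with $y=\mathcal E\mu-\frac12\Delta\mu$,
$$b=y+\int_0^1r^{-1/2}\,\mathcal T_rZ_r\,dr,\tag{4}$$
$$Z_t(x)=\mathbb E\Big[\xi'b(x)\Big(b(x+\sqrt t\,\xi)+\sqrt t\int_0^t\frac{Z_r(x+\sqrt{t-r}\,\xi)}{\sqrt{r(t-r)}}\,dr\Big)\Big].\tag{5}$$
We replace $y$ by its smoothed version
$$y_h=(\mathcal E-\tfrac12\Delta G)\mu,\qquad G=I-(I-H_{\sigma^2})^s,\qquad\sigma=h/\sqrt{nT}.$$

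All these operators can be simulated. Differentiating the Gaussian density gives
$$\tfrac12\Delta H_t\phi(x)=\tfrac1{2t}\,\mathbb E\big[(\|\xi\|^2-n)\,\phi(x+\sqrt t\,\xi)\big],$$
$$\partial_t^2H_t\phi(x)=t^{-2}\,\mathbb E\big[\big(\tfrac14(\|\xi\|^2-n)^2-\|\xi\|^2+\tfrac n2\big)\phi(x+\sqrt t\,\xi)\big].$$
In $\mathcal E$, draw $t$ with density $t^{-2}$ on $[1,\infty)$. Treat the other time integral by a uniform draw, sums by choosing a term at random, and compositions by independent draws. This yields random weights and shifts with
$$\begin{aligned}\mathcal T_r\phi(x)&=\mathbb E[\Omega_r\phi(x+\zeta_r)],&\mathbb E\Omega_r^2&\le Cn^2,\\ y_h(x)&=\mathbb E[\Omega\,\mu(x+\zeta)],&\mathbb E\Omega^2&\le Cn^2(1+\sigma^{-4}),\end{aligned}\tag{6}$$
where $C$ depends only on $s$.

**Algorithm 3 (Estimation of $f(x,u)$ for short periods).** Every call uses fresh randomness, including a coin $\iota\sim\text{Bernoulli}(1/4)$. A call multiplied by $\iota=0$ is skipped.

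- $\mathsf{Leaf}(x)$: draw $(\Omega,\zeta)$, run one step from $x+\zeta$, and multiply the observed displacement by $\Omega$. Return the average of $M=\lceil n^3(1+\sigma^{-4})/T\rceil$ repetitions.
- $\mathsf B(x)$: draw $r$ with density $\frac12r^{-1/2}$ on $(0,1)$. Return $\mathsf{Leaf}(x)+8\iota\,\Omega_r\,\mathsf Z(r,x+\zeta_r)$.
- $\mathsf Z(t,x)$: draw $\xi$, and draw $r$ from the arcsine law on $(0,t)$. Return
$$\xi'\mathsf B(x)\,\big[\mathsf B(x+\sqrt t\,\xi)+4\pi\iota\sqrt t\,\mathsf Z(r,x+\sqrt{t-r}\,\xi)\big].$$

Output $T^{-1/2}$ times the average of $\lceil h^{-2s}\rceil$ calls of $\mathsf B(x/\sqrt T)$.

## 4 Theoretical Analysis

Section 4.1 states five lemmas, and Section 4.2 derives the main results from them.

### 4.1 Intermediate results

In Lemmas 1–3, constants may depend on $n,p,s,\beta,T,K,S,\gamma$, but not on $f$, $h$ or $\tau$. The radius $h$ is below a constant of the same kind. The first lemma describes one probe.

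**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\|u\|\le1$. A probe uses at most $C(1+\rho/h)^n$ steps in expectation. For measurable Hilbert-space-valued $F$ with $\|F\|_\infty\le1$, its three estimates have bias at most $Ch^s$. They are linear combinations of the $F(x_i^+)$, with weights bounded by $C$, $Ch^{-1}$ and $Ch^{-2}$ respectively.

The next lemma shows that a positive margin is typical.

**Lemma 2.** (i) For drifts $b,\tilde b$ of the form $f(\cdot,u)$ with $f\in\mathcal F$ and $\|u\|\le1$,
$$|\gamma_T(b)-\gamma_T(\tilde b)|\le C\|b-\tilde b\|_\infty^{1/(n+1)}.$$
(ii) Let $f\in\mathcal F$. Suppose that $A$ is nonsingular and commutes with no nonzero skew-symmetric matrix. Then every interval $(0,T_1]$ contains only finitely many $T$ with $\gamma_T(f(\cdot,0))=0$.

The commutation condition holds whenever $A+A'$ has distinct eigenvalues. Indeed, a skew-symmetric matrix commuting with $A$ also commutes with $A+A'$. It is then diagonal in an orthonormal eigenbasis, and hence zero.

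The following two lemmas give the accuracy of the algorithms.

**Lemma 3.** Let $f\in\mathcal F_\gamma$, $x\in K$ and $\|u\|\le sh$, and let Assumption 2 hold. Algorithm 2 uses at most $Ch^{-2s-4}$ probes. With probability at least $1-Ch$ over its first step, its conditional mean squared error is at most $Ch^{2s}$.

**Lemma 4.** There are $c,C$ depending only on $s,\beta$ such that the following holds for $f\in\mathcal F_{\rm b}$ and $T\le c/n^2$. Algorithm 3 has mean squared error at most $Ch^{2s}$, and its expected number of steps is at most $Cn^5h^{-2s}(T^{-1}+Th^{-4})$.

The last lemma limits the information in one step. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Put $\phi_0=x_2^4\chi_0$ and $\Gamma_0=(\partial_2\phi_0,-\partial_1\phi_0,0,\dots,0)'$. Then $\Gamma_0$ is divergence free, and $\Delta\Gamma_0=24x_2e_1$ near $0$.

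**Lemma 5.** Let $0\le\alpha\le\ell\le1$, $\|A\|\le\Lambda$ and $\|a\|\le\Lambda\ell$. The time-one transition densities of the drifts
$$b_0(x)=Ax+a,\qquad b_1(x)=b_0(x)+\alpha\,(\Delta\Gamma_0)(x/\ell)$$
satisfy, for every $x\in\mathbb R^n$,
$$\mathrm{KL}\big(q^{b_1}_1(x,\cdot)\,\|\,q^{b_0}_1(x,\cdot)\big)\le C(n,\Lambda)\,\alpha^2\ell^4\big[\ell^n+(1+\|x\|/\ell)^{-2n}\big].$$

### 4.2 Main Results

Put $h_\varepsilon=\varepsilon^{1/(s-1)}$.

**Theorem 1.** Fix $T,\gamma>0$ and let Assumption 2 hold. For all sufficiently small $\varepsilon$ and all $\tau\in[0,1]$,
$$N^*(\varepsilon,\mathcal F_\gamma)\le C\,\underbrace{h_\varepsilon^{-2s}}_{\text{discrete-time cost}}\ \underbrace{h_\varepsilon^{-4}}_{\text{noise within a step}}\ \underbrace{(1+\rho/h_\varepsilon)^n}_{\text{initialization}}.\tag{7}$$
Trajectories of length one suffice in case (a), and of length two in case (b).

Conversely, suppose some linear system $f_0(z)=\Theta_0z$ with $\|\Theta_0\|\le\beta/2$ has margin greater than $\gamma$. Then the reverse inequality holds with a constant $c>0$. The constants do not depend on $\varepsilon$ or $\tau$.

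*Proof.* Apply Algorithm 2 at the points in (2), with $h=c_1h_\varepsilon$. By Lemma 3 and Chebyshev's inequality, the error is at most $Ch^{s-1}$ with probability at least $7/8$. This is at most $\varepsilon$ for small $c_1$. By Lemmas 1 and 3, the expected number of steps is at most $Ch^{-2s-4}(1+\rho/h)^n$. Stopping at eight times this bound loses probability at most $1/8$. This proves (7).

For the converse, let
$$f_1(x,u)=f_0(x,u)+\kappa r^s(\Delta\Gamma_0)(x/r)\,\chi_0(u/r).$$
Fix $\kappa\le1$ so that $f_1\in\mathcal F$ for all $r\le1$. By Lemma 2(i), $f_1\in\mathcal F_\gamma$ for small $r$. The linearizations differ by $24\kappa r^{s-1}$. Take $r=C_1h_\varepsilon$ so that this exceeds $2\varepsilon$.

A step with $\|u\|>r$ has the same law under both systems. For other steps, rescale the period to one and apply Lemma 5 with $\ell=r/\sqrt T$, $\alpha=\kappa\sqrt T r^s\chi_0(u/r)$ and $\Lambda=\beta T$. A step from $x$ has divergence at most
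$$Cr^{2s+4}\big(r^n+\omega(x)\big),\qquad\omega(x)=(1+\|x\|/r)^{-2n}.$$

A step starts either at the previous endpoint or at a reset outcome. The learner may choose between these after seeing the endpoint, so we bound $\omega(x)$ by the sum of its values at both. Note that $\int\omega\le Cr^n$.

- The previous endpoint has a bounded conditional density. This follows from Fact 1 if the input had norm at most $r$, and the law is Gaussian otherwise. It contributes at most $Cr^n$ to $\mathbb E\omega$.
- In case (a), the reset contributes at most $C\min\{1,(r/\tau)^n\}$.
- In case (b), the reset law has a density bounded uniformly in $m$ and $\tau$ on a fixed ball around $0$. It contributes at most $Cr^n$.

By the chain rule, the divergence between the laws of all data from $N$ steps is at most $CNr^{2s+4}(1+\rho/r)^{-n}$. Success under both systems forces their total variation distance to be at least $1/2$. Pinsker's inequality gives the lower bound. $\square$

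**Theorem 2.** Let $S=\mathbb R^n$ and $\tau=0$. There are $c,C>0$ depending only on $s,\beta$ such that, for $T\le c/n^2$ and $\varepsilon\le c$,
$$c\,h_\varepsilon^{-2s}\Big(\frac1T+\frac T{h_\varepsilon^4}\Big)\le N^*(\varepsilon,\mathcal F_{\rm b})\le C(n+p)^{10}\,h_\varepsilon^{-2s}\Big(\frac1T+\frac T{h_\varepsilon^4}\Big).\tag{8}$$
If the learner may also choose each step's duration adaptively in $(0,1]$, it still needs at least $c\,h_\varepsilon^{-2s-2}$ steps.

*Proof.* Use Algorithm 3 in (2). By Lemma 4, the mean squared Frobenius error is at most $C(n+p)h^{2s-2}$. Take $h^{s-1}=c_1\varepsilon/\sqrt{n+p}$. There are $(s-1)(n+p)$ evaluation points, and
$$(h_\varepsilon/h)^{2s+4}\le C(n+p)^{(s+2)/(s-1)}\le C(n+p)^4.$$
Chebyshev's inequality and the stopping rule above give the upper bound.

For the lower bound, take $f_0=0$. Let $f_1$ be the two-dimensional field $\kappa r^s(\Delta\Gamma_0)((x_1,x_2)/r)$, padded with zeros, with $r=C_1h_\varepsilon$. The other coordinates are independent Brownian motions under both systems.

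For a step of duration $t\in[r^2,1]$, Lemma 5 with $n=2$ and $\Lambda=0$ bounds the divergence by $Cr^{2s+4}/t$. For $t\le r^2$, Girsanov's theorem bounds it by $Ctr^{2s}$. Each step therefore contributes at most
$$Cr^{2s}\min\{t,r^4/t\}\le Cr^{2s+2}.$$
The chain rule and Pinsker's inequality give both lower bounds. $\square$

**Remark 1.** We interpret the results for $s=2$, the order of smoothness used in [1].

**Convergence rates.** With exact resets and a fixed period, the optimal error is of order $N^{-1/8}$ in every dimension $n\ge2$. Longer trajectories and feedback between samples cannot improve it.

**Duration of an experiment.** By (8), the discrete-time behavior $(NT)^{-1/4}$ is correct for accuracies $\varepsilon\gtrsim\sqrt T$ and fails below that scale. The best period is $T\asymp\varepsilon^2$, and it gives error of order $N^{-1/6}$.

**Initialization errors.** It is conjectured in [1] that the smallest achievable error depends on the size of the initialization error. In our model, where the realized initial state is measured, there is no error floor. Reset errors are harmless up to $N\asymp\tau^{-8}$, after which the optimal error is of order $(\tau^n/N)^{1/(8+n)}$. A feasible region separated from the origin acts like a reset error of order one.

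**Dependence on the dimension.** The constants in Theorem 1 grow very quickly with $n$, so that theorem determines rates only. Theorem 2 is polynomial in $n$ and $p$, but it requires unconstrained resets and a short period. We do not claim that the power $10$ is optimal.

## 5 Examples

### 5.1 The pendulum

The first example in [1] discretizes $f(x,u)=(x_2,\,-9.8\sin x_1+u)'$, with isotropic noise. Here $\det A=9.8$, and $A+A'$ has eigenvalues $\pm8.8$. By Lemma 2 and Theorem 1, exact resets in any ball around the origin give error $O(N^{-1/8})$ for every period outside a discrete set. Faster rates follow by taking $s>2$.

### 5.2 Inconsistency of least squares

The method of [1] estimates the Jacobian of the conditional mean of $x^+$. One might hope that its state block is $e^{TA}$. If the first coordinate obeys $dx=-\sin x\,dt+dw$, however, the corresponding entry is
$$\mathbb E_0\exp\Big(-\int_0^T\cos x_t\,dt\Big)>e^{-T}.$$
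Shrinking the initial conditions does not remove this bias.

### 5.3 Necessity of excluding aliasing

These examples are instances of classical aliasing [21]. Take $B=0$, and let $J$ be rotation by a right angle. The matrices $-I_2$ and $-I_2+(2\pi/T)J$ give the same sampled law for every $T$, so some condition on $A$ is needed. If $A^2=-\omega^2I_2$, then $A$ and $2A$ give the same sampled law whenever $\omega T\in2\pi\mathbb N$. Hence the exceptional set in Lemma 2 can be infinite.

## 6 Conclusion

We determined the sample complexity of learning the linearization of a noisy continuous-time plant from reset experiments. Noise within a sampling period worsens the rate, but precise resets keep the exponent independent of the dimension. The analysis assumes a known nonsingular noise covariance, exact measurements and globally bounded derivatives. It leaves open degenerate noise, feasible regions whose boundary contains the origin, and polynomial dependence on $n$ for long periods.

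## 7 Appendix

### 7.1 Auxiliary Results

**Fact 1** ([15]). Suppose $\|b(0)\|$ and $\|Db\|_\infty$ are at most $\beta$. For $t$ in a compact subset of $(0,\infty)$, the density $q_t$ is continuous and bounded above. It is bounded away from zero when $x,y$ lie in a given bounded set. These bounds are uniform in $b$.

**Fact 2** (interior Schauder estimate, [16]). Let $\partial_tv=\frac12\Delta v+b\cdot\nabla v+b_*v$ on $(-1,0]\times\mathcal B(0,1)$, with time-independent coefficients bounded in Lipschitz norm. Then $\partial_tv$, $\nabla v$ and $D^2v$ are bounded in Hölder norm on the half-size cylinder by $C\sup|v|$.

For our drifts, $q_t$ and $P_tF$ solve the relevant Kolmogorov equations classically. Applying Fact 2 to difference quotients shows that time derivatives of solutions are solutions. In the same way, $\nabla_xq_t(x,y)$ solves the forward equation in $(t,y)$.

**Fact 3** ([17]). For $r>0$, the space $C_*^r$ is an algebra. If $v$ is bounded and $\Delta v\in C_*^r$ on a ball, then $v\in C_*^{r+2}$ on smaller balls, with the corresponding estimate. Let $k_h$ be the dilate of a smooth compactly supported kernel that reproduces polynomials of degree below an integer $j>r$. Then $v\in C_*^r$ implies $|v-v*k_h|\le Ch^r$ and $\|D^j(v*k_h)\|\le Ch^{r-j}$.

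**Fact 4** (unique continuation, [18]). Let $v$ be a classical solution on $(0,\infty)\times\mathbb R^n$ of an equation as in Fact 2, with locally bounded coefficients. If $v$ vanishes on $(0,\infty)\times K$, then $v\equiv0$.

**Fact 5** (analytic Fredholm theorem, [19]). Let $\mathcal C(z)$ be an analytic family of compact operators on a connected domain. Then $I+\mathcal C(z)$ is either never invertible or invertible outside a set with no limit point in the domain.

### 7.2 Proof of Lemma 1

An attempt in Algorithm 1 succeeds with probability at least $c(1+\tau/h)^{-n}$ in case (a). In case (b), it succeeds with probability at least $ch^n$ by Fact 1. This gives the cost. The bounds on the weights follow from compactness of the set of allowed nodes and scaling.

*Time regularity.* Let $v$ solve $\partial_tv=Lv$ with $|v|\le1$ on $(t_0,\infty)\times\mathbb R^n$. We claim that, for $t\ge t_0+2\theta$ and $\|x\|\le R$,
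$$|\partial_t^kv|+\|\nabla\partial_t^kv\|\le C^{k+1}k^k\qquad(k\ge1),\tag{9}$$
where $C$ also depends on $\theta$ and $R$.

Put $\varrho=\sqrt{\theta/k}$ and $\mathcal Q_j=[t-j\varrho^2,t]\times\mathcal B(x,j\varrho)$ for $0\le j\le k$. On $\mathcal Q_k$ we have $\|b\|\le C\sqrt k$, so $\varrho\|b\|+\varrho^2\|Db\|\le C$. Rescaling Fact 2 gives
$$\sup_{\mathcal Q_{j-1}}|\partial_t\tilde v|\le C\varrho^{-2}\sup_{\mathcal Q_j}|\tilde v|$$
for every solution $\tilde v$. Applying this $k$ times bounds $\partial_t^kv$. Using that bound on a slightly larger set, one more application of Fact 2 bounds the gradient.

*Space regularity.* Take $F$ scalar; the general case follows by pairing with unit vectors. The functions $v_k=\partial_t^kP_tF|_{t=T}$ are locally bounded in $C^2$ and satisfy
$$\Delta v_k=2v_{k+1}-2b\cdot\nabla v_k .$$
If all of them lie locally in $C_*^r$ with $2\le r\le s+1$, the right side lies in $C_*^{r-1}$. By Fact 3 they then lie in $C_*^{r+1}$. Thus $v_0=PF$ is locally bounded in $C_*^{s+2}$.

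*Bias.* Use Fact 3 with $j=s+3$, and let $Q$ be the Taylor polynomial of degree $s+2$ of $v_0*k_h$ at $x$. Then $|v_0-Q|\le Ch^{s+2}$ on $\mathcal B(x,h)$. Applying Fact 3 to $\nabla v_0$ and $\Delta v_0$ shows that the value, gradient and Laplacian of $Q$ at $x$ are within $Ch^s$ of those of $v_0$.

Given the nodes, $\mathbb EQ_F$ interpolates $v_0$. Interpolation reproduces $Q$, and the remainder contributes at most $Ch^{-2}h^{s+2}$. $\square$

The same estimates, with Fact 2 for the forward equation, show that $V$ and $q_T$ are uniformly Lipschitz on bounded sets.

### 7.3 Proof of Lemma 2

(i) Put $\delta=\|b-\tilde b\|_\infty$. Margins are bounded, so we may assume $\delta\le1$. Girsanov's theorem and Pinsker's inequality give $\|q_T(x,\cdot)-\tilde q_T(x,\cdot)\|_{L^1}\le\sqrt T\delta$.

The Lipschitz bound then gives $|q_T-\tilde q_T|\le C\delta^{1/(n+1)}$ on $K\times K$. Also $P\Psi-\tilde P\Psi$ is $O(\delta)$ and locally bounded in $C^2$, so $\|V-\tilde V\|\le C\sqrt\delta$ on $K$. These estimates bound $\|\mathcal K-\tilde{\mathcal K}\|$ and prove (i).

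(ii) Let $b=f(\cdot,0)$. We indicate dependence on $T$ by a subscript.

*Step 1: $V_T(x)$ is injective for all $T>0$ and $x\in K$.* Suppose $V_T(x)e=0$, and put $v(t,y)=e'\nabla_xq_t(x,y)$. Then $v(T,\cdot)=0$ on $K$, by the choice of $\Psi$. Since $\partial_t^{k+1}v=L^*\partial_t^kv$, all time derivatives vanish on $\{T\}\times\operatorname{int}K$.

By (9), $v$ is analytic in $t$. It therefore vanishes on $(0,\infty)\times K$, and everywhere by Fact 4. Thus $e'\nabla P_t\psi(x)=0$ for all $t>0$ and $\psi\in C_c^\infty$. The Jacobian of the stochastic flow is $I+O(t)$, so letting $t\to0$ gives $e'\nabla\psi(x)=0$. Hence $e=0$.

*Step 2: reduction to small $T$.* Write $\mathcal K_T^*\mathcal K_T=\mathcal M_T+\mathcal N_T$, where $\mathcal M_T$ is multiplication by $V_T^*V_T$. This operator is invertible by Step 1 and continuity in $x$. The operator $\mathcal N_T$ has a bounded kernel and is compact.

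By (9), both families extend analytically to a connected complex neighborhood of $(0,\infty)$, on which we may assume that $\mathcal M_T$ stays invertible. By Fact 5 and the Fredholm alternative, it suffices to show that $\mathcal K_T$ is injective for all small $T$.

*Step 3: a small-time estimate.* We claim that, uniformly on $K\times K$ as $T\to0$,
$$\nabla_x\log q_T=\frac{y-x}T+O(1),\qquad\nabla_y\log q_T=\frac{x-y}T+O(1).\tag{10}$$
Let $W^\circ$ be a standard Brownian bridge on $[0,1]$, and put $X_\theta=x+\theta(y-x)+\sqrt T\,W^\circ_\theta$. By Girsanov's theorem (see [20]), the ratio of $q_T(x,y)$ to the Brownian density is $\mathbb Ee^{\Xi}$, where
$$\Xi=\int_0^1b(X)'\,dX-\frac T2\int_0^1\|b(X)\|^2d\theta .$$
Write $dW^\circ=dW-W^\circ d\theta/(1-\theta)$. The variable
$$R=\sup_\theta\|W_\theta^\circ\|+\int_0^1\frac{\|W_\theta^\circ\|}{1-\theta}\,d\theta$$
has Gaussian tails by Fernique's theorem.

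The finite variation part of $\Xi$ and the bracket of its martingale part are both bounded in absolute value by $C(1+TR^2)$. Hence $\mathbb Ee^{2\Xi}\le C$ and $\mathbb E\Xi\ge-C$ for small $T$. Since $b$ is Lipschitz, Itô's isometry shows that $(x,y)\mapsto\Xi$ is $C$-Lipschitz into $L^2$. Therefore $\mathbb Ee^\Xi$ is $C$-Lipschitz and bounded away from zero. This proves (10).

*Step 4: injectivity.* Suppose $\mathcal K_{T_j}g_j=0$ with $g_j\ne0$ and $T_j\to0$. By Step 1 and (3), $g_j\in C^1(K)$. Normalize so that $\|g_j\|_\infty=1$. Integration by parts in (3) and the choice of $\Psi$ give
$$g_j(x)'\nabla_xq_{T_j}+\operatorname{div}_y\big(q_{T_j}\,g_j(y)\big)=0\quad\text{on }K\times K.\tag{11}$$
Divide by $q_{T_j}$ and use (10). Taking $x=y$ gives $|\operatorname{div}g_j|\le C$. For general $x,y$ we then get
$$(g_j(x)-g_j(y))'(x-y)=O(T_j).$$

Fix affinely independent points $y_0,\dots,y_n\in K$, and pass to a subsequence on which every $g_j(y_i)$ converges. Subtracting the last relation for $y_i$ and $y_0$ shows that $g_j(x)'(y_i-y_0)$ converges uniformly to an affine function of $x$. Thus $g_j\to g$ uniformly, where $g(x)=Jx+a$ and $\|g\|_\infty=1$. The same relation forces $J'=-J$.

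For $\phi,\psi\in C_c^\infty(\operatorname{int}K)$, (11) gives $g_j\cdot\nabla P_{T_j}\psi=P_{T_j}(g_j\cdot\nabla\psi)$ on $K$. Subtract $g_j\cdot\nabla\psi$, divide by $T_j$ and integrate against $\phi$:
$$-\int\operatorname{div}(\phi g_j)\,\frac{P_{T_j}\psi-\psi}{T_j}=\frac1{T_j}\int_0^{T_j}\!\!\int(L^*\phi)\,P_t(g_j\cdot\nabla\psi)\,dx\,dt .$$
The functions $\operatorname{div}(\phi g_j)$ are bounded and converge weakly. The quotient tends to $L\psi$ uniformly on $K$. In the limit, $g\cdot\nabla L\psi=L(g\cdot\nabla\psi)$.

Since $g\cdot\nabla$ commutes with $\Delta$, this says that $Db(x)(Jx+a)=Jb(x)$ on $K$. At $x=0$ it gives $Aa=0$, so $a=0$. Differentiating at $0$ then gives $AJ=JA$, so $J=0$. This contradicts $\|g\|_\infty=1$. $\square$

### 7.4 Proof of Lemma 3

For an operator $g\mapsto m(x)g(x)+\int_Kk(x,y)g(y)\,dy$, put $\|\cdot\|_*=\sup\|m\|+\sup\|k\|$. Up to constants, this norm is submultiplicative and dominates the operator norms on $L^2$ and on bounded functions.

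*The pilot.* Step 1 forms at most $C\eta^{-2n}$ averages. Before division by $|I'|$, each has bias at most $Ch^s\le C\eta^{n+1}$ and variance at most $Ch^{2s}\eta^{-n}$. By Chebyshev's inequality, all are within $C\eta^{n+1}$ of their targets, except with probability $Ch^{2s}\eta^{-5n-2}\le Ch$. Condition on such a pilot. Since $V$, $q_T$ and $D\Psi$ are Lipschitz,
$$\|\hat{\mathcal K}-\mathcal K\|_*\le C\eta .$$

*The preconditioner.* By Lemma 2(i), the margin of $\hat{\mathcal K}$ is at least $\gamma/2$ for small $h$. Write $\mathcal A=\hat{\mathcal K}^*\hat{\mathcal K}=\mathcal M+\mathcal N$, a multiplier plus an integral operator. Testing on mean-zero functions supported in one cell gives $\mathcal M\succeq(\gamma^2/4)I$. Moreover,
$$\mathcal A^{-1}=\mathcal M^{-1}-\mathcal M^{-1}\mathcal N\mathcal M^{-1}+\mathcal M^{-1}\mathcal N\mathcal A^{-1}\mathcal N\mathcal M^{-1}.$$
The kernel of $\mathcal N\mathcal A^{-1}\mathcal N$ is bounded by Cauchy–Schwarz, because $\mathcal A^{-1}$ is bounded on $L^2$. Hence $\|\mathcal R\|_*\le C$.

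All multipliers and kernels here are cellwise constant, so $\mathcal R\hat{\mathcal K}=I$ holds at every point. By (3),
$$b-g_\nu=\big(\mathcal R(\hat{\mathcal K}-\mathcal K)\big)^\nu b,\qquad\text{so}\qquad\sup_K\|b-g_\nu\|\le C\eta^\nu=Ch^s .$$

*The sampler.* Call a sampler *good* if, uniformly on $K$, it has bias $O(h^s)$ and second moment $O(1)$, and uses $O(h^{-4})$ probes.

By Lemma 1, R1 gives good samplers. Rule R2 preserves goodness by independence, and R3 does so when the kernel is bounded. For R4, let $\bar F(y)=\mathbb E\hat F(y)$. The mean output equals that of a probe of the bounded function $1_K\bar F$. By Lemma 1, this is
$$P[1_K\bar F](x)+O(h^s)=P[1_KF](x)+O(h^s).$$
The weights are bounded and at most $d$ calls are made, so R4 also preserves goodness.

The number of rule applications needed for $g_\nu$ does not depend on $h$, so its sampler is good. Averaging $\lceil h^{-2s}\rceil$ calls gives mean squared error $O(h^{2s})$. Steps 1 and 4 each use $O(h^{-2s-4})$ probes. $\square$

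### 7.5 Proof of Lemma 4

Constants here depend only on $s$ and $\beta$. Put $\lambda=\sqrt T$, so that $n\lambda$ is small.

*Regularity.* Let $[\phi]=\max_{0\le j\le s}\lambda^{-j}\|D^j\phi\|_\infty$. Then $[b]\le\beta\lambda$, $[\phi\psi]\le2^s[\phi][\psi]$ and $[H_t\phi]\le[\phi]$. The formula
$$DH_t\phi(x)e=t^{-1/2}\,\mathbb E[(\xi'e)\,\phi(x+\sqrt t\,\xi)]\tag{12}$$
gives $[DH_t\phi]\le t^{-1/2}[\phi]$. The function $U_t=P_tb$ satisfies Duhamel's equation
$$U_t=H_tb+\int_0^tH_{t-r}(DU_r\,b)\,dr.\tag{13}$$
For small $\lambda$, this equation is a contraction in the norm $\sup_{t\le1}([U_t]+\sqrt t\,[DU_t])$. Hence $[U_t]\le C\lambda$ and $[Z_t]\le C\lambda^2$.

*The identities.* Differentiating (13) by (12) gives (5). Next, $\mu=\int_0^1U_t\,dt$, so $L\mu=U_1-b$. That is,
$$\tfrac12\Delta\mu=U_1-b-\int_0^1r^{-1/2}Z_r\,dr.\tag{14}$$
Write the Fourier symbol of $H_t$ as $e^{-tz}$. The operator $\mathcal E$ has an integrable kernel, with symbol
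$$e^{-z}+\sum_{k\ge1}e^{-kz}(z-1+e^{-z})=\frac z{e^z-1}.$$
Hence $\mathcal E\int_0^1H_t\,dt=H_1$. Integrating (13) over $t$ and applying $\mathcal E$ gives
$$H_1b=\mathcal E\mu-\int_0^1r^{-1/2}\,\mathcal E\int_0^{1-r}H_tZ_r\,dt\,dr .$$
Substituting this into (13) at $t=1$, and then into (14), proves (4).

Equations (4) and (6) give $\|y\|_\infty\le\beta\lambda+Cn\lambda^2\le C\lambda$. Equation (14) gives $\|D^s\Delta\mu\|_\infty\le C\lambda^{s+1}$. Since $G$ reproduces polynomials of degree below $s$, Taylor's theorem gives
$$\|y_h-y\|_\infty\le C(\sigma\sqrt n)^s\lambda^{s+1}=C\lambda h^s.\tag{15}$$

*Cost.* The calls of $\mathsf B$ and $\mathsf Z$ form a two-type branching process with mean matrix
$$\begin{bmatrix}0&1/4\\2&1/4\end{bmatrix}.$$
Its spectral radius is below one, so the recursion ends almost surely. The expected numbers of leaves satisfy $m_B=1+m_Z/4$ and $m_Z=2m_B+m_Z/4$. Thus $m_B=3$. Each leaf uses $M\le2n^5(T^{-1}+Th^{-4})$ steps, which gives the stated cost.

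*Second moments.* An observed displacement has second moment at most $Cn$. By (6), (15) and the choice of $M$, a leaf has mean $y_h(x)$ and $L^2$ norm at most $C_1\lambda$.

Cut the recursion at depth $k$ by letting deeper calls return zero. Let $\alpha_k$ and $\theta_k$ be the suprema, over all arguments, of the $L^2$ norms of $\mathsf B$ and $\mathsf Z$. In $\mathsf Z$, the call $\mathsf B(x)$ is independent of $\xi$ and of the other calls, and $\mathbb E(\xi'\mathsf B(x))^2=\mathbb E\|\mathsf B(x)\|^2$. Therefore
$$\alpha_{k+1}\le C_1\lambda+Cn\theta_k,\qquad\theta_{k+1}\le\alpha_k(\alpha_k+2\pi\theta_k).$$
For small $n\lambda$, induction gives $\alpha_k\le2C_1\lambda$ and $\theta_k\le8C_1^2\lambda^2$. By Fatou's lemma, these bounds hold without truncation.

*Bias.* By independence, the means $\bar b$ and $\bar Z$ of the two procedures solve (4)–(5) with $y_h$ in place of $y$. Subtracting the two systems gives
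$$\|\bar b-b\|_\infty\le\|y_h-y\|_\infty+Cn\|\bar Z-Z\|_\infty,$$
$$\|\bar Z-Z\|_\infty\le C\lambda\big(\|\bar b-b\|_\infty+\|\bar Z-Z\|_\infty\big).$$
For small $n\lambda$, (15) now gives $\|\bar b-b\|_\infty\le C\lambda h^s$. The final average has variance at most $C\lambda^2h^{2s}$. Dividing it by $\lambda$ completes the proof. $\square$

### 7.6 Proof of Lemma 5

Write $b_1-b_0=g=\Delta\Gamma$, where $\Gamma=\alpha\ell^2\Gamma_0(\cdot/\ell)$. Let $P^0,P^1$ be the two semigroups. Let $q=q_t^{b_0}(x,\cdot)$, a Gaussian density. Its covariance is comparable to $tI$ and increases with $t$. Its mean satisfies $\|m_t\|\ge e^{-\Lambda}\|x\|-C\ell$.

Take $F\in C_c^\infty$ with $P_1^0F^2(x)\le1$, and put $v(t,\cdot)=P^1_{1-t}F$. Itô's formula gives
$$P_1^1F(x)-P_1^0F(x)=\int_0^1E(t)\,dt,\qquad E(t)=\int q\,g\cdot\nabla v .$$
The supremum over $F$ of the square of the left side is the $\chi^2$ divergence, which dominates KL. It therefore suffices to bound $\int_0^1E$. Since $\operatorname{div}g=0$,
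$$E(t)=-\int\Gamma\cdot\Delta(v\nabla q).\tag{16}$$

We also have
$$\frac d{dt}\int qv^2=\int q\big(\|\nabla v\|^2-2v\,g\cdot\nabla v\big)\ge\frac12\int q\|\nabla v\|^2-C\int qv^2 .$$
Gronwall's inequality, applied backward from $t=1$, gives
$$\sup_t\int qv^2+\int_0^1\!\!\int q\|\nabla v\|^2\le C.\tag{17}$$
Choose a constant $R_0$ so that $\|x\|>R_0$ implies $\|m_t\|\ge2$ for all $t\le1$. Put $t_0=0$ in that case, and $t_0=1/2$ otherwise.

*The interval $[t_0,1]$.* Let $\mathcal D$ be the sum of the norms of $\nabla q$, $D^2q$, $D^3q$ and $\partial_t\nabla q$. The Gaussian formula gives $\mathcal D^2/q\le C$ on $(t_0,1]\times\mathcal B(0,1)$, uniformly in $x$.

Expand the Laplacian in (16) and substitute $\Delta v=-2\partial_tv-2b_1\cdot\nabla v$. Integrate the term containing $\partial_tv$ by parts in time. This gives
$$\Big|\int_{t_0}^1E\Big|\le C\alpha\ell^2\Big(\sup_{t>t_0}\int_{\mathcal B(0,\ell)}\mathcal D|v|+\int_{t_0}^1\!\!\int_{\mathcal B(0,\ell)}\mathcal D\,(|v|+\|\nabla v\|)\Big).$$
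By Cauchy–Schwarz and (17), the right side is at most $C\alpha\ell^{2+n/2}$. This completes the proof when $\|x\|>R_0$.

*The interval $[0,1/2]$ when $\|x\|\le R_0$.* Let $t\le3/4$ and $\|z\|\le2$. Put $\tilde q=q^{b_0}_{1-t}(z,\cdot)$ and $q_1=q_1^{b_0}(x,\cdot)$. The Girsanov density of $P^1$ relative to $P^0$ has bounded fourth moment. Two applications of Hölder's inequality give
$$|v(t,z)|\le C\Big(\int|F|^{4/3}\tilde q\Big)^{3/4}\le C\Big(\int F^2q_1\Big)^{1/2}\Big(\int\frac{\tilde q^{\,3}}{q_1^2}\Big)^{1/4}\le C .$$
The last integral is bounded because both means are bounded and the covariance of $\tilde q$ lies between $cI$ and that of $q_1$.

Since $\alpha\le\ell$, the drift $b_1$ has a bounded Lipschitz constant. Fact 2 therefore bounds $\nabla v$ and $D^2v$ on $[0,1/2]\times\mathcal B(0,1)$. In particular, $|E(t)|\le C\alpha$.

Equation (16) remains valid with $v-v(t,0)$ in place of $v$, and this function is $O(\ell)$ on $\mathcal B(0,\ell)$. Hence also
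$$|E(t)|\le C\alpha\ell^2\int_{\mathcal B(0,\ell)}\big(\|\nabla q\|+\|D^2q\|+\ell\|D^3q\|\big),\tag{18}$$
where $\|D^kq(z)\|\le C(\sqrt t+\|z-m_t\|)^{-n-k}$.

Fix a large constant $C_0$. If $\|x\|\le C_0\ell$, use $|E|\le C\alpha$ for $t\le\ell^2$ and (18) afterwards:
$$\int_0^{1/2}|E|\le C\alpha\ell^2+C\alpha\ell^{n+2}\int_{\ell^2}^\infty t^{-(n+2)/2}dt\le C\alpha\ell^2 .$$
If $\|x\|>C_0\ell$, then $\|z-m_t\|\ge c\|x\|$ on $\mathcal B(0,\ell)$, and (18) gives
$$\int_0^{1/2}|E|\le C\alpha\ell^{n+2}\int_0^\infty(\sqrt t+\|x\|)^{-n-2}dt\le C\alpha\ell^2(\ell/\|x\|)^n .$$
Adding the bounds for the two intervals and squaring proves the lemma. $\square$
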